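\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\arabic{section}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\dv}{div}

\title{Identifying Causes and Effects under Feedback\\ by Intervening Only on the Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Xiang and Soloveychik proposed to find the causal parents of a target variable by intervening on the target alone, and gave a partial identifiability result for linear models. We study this design in smooth nonparametric models where the target lies on feedback loops, is confounded, and is intervened in unknown ways. If at most $k$ parents respond to the target and the hidden confounder has at most $L$ states, then $L(k+1)+1$ generic environments identify the parents, and this number cannot be lowered. The same design can identify the causal effects in both directions around the loop: under a rank condition, $L(k+5)$ environments suffice. Without confounding we obtain an exact criterion. Finitely many generic environments identify the effects if and only if the non-parents modulate the feedback gain on a dense set.
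\end{abstract}

\begin{IEEEkeywords}
Causal parents, feedback, hidden confounding, nonparametric identification.
\end{IEEEkeywords}

\section{Introduction}

\noindent A basic task in causal discovery is to decide which of the features $X=(X_1,\ldots,X_d)^\top$ enter the equation of a target $Y\in\Real$. Given data from several environments, invariant causal prediction (ICP)~\cite{icp} searches for features given which the law of $Y$ does not change. It calls for experiments that perturb many features and leave $Y$ alone. Du, Xiang and Soloveychik~\cite{dxs} reversed this design and perturbed only $Y$. They showed that, in linear models without hidden variables, such data carry information about the parent set $PA(Y)$. Both of their real datasets lead outside that model. In the first, the target MEK activates ERK, which acts back on the parent Raf~\cite{raf}. In the second, the selected feature is the COVID case count of neighboring counties, which is plausibly an effect of the target as well as a cause.

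This raises the question of \emph{what experiments on the target alone can reveal when nonlinearity, feedback and confounding are all present}. One might expect very little. Conditional independence does not in general separate the variables on a nonlinear loop. In the classical theory of simultaneous equations, shifting one equation traces out the others but not the shifted one.

We show that the parents are nevertheless identifiable, and find the exact number of environments needed (Section~\ref{sec:parents}). No faithfulness condition is placed on the rest of the system. We then show that unknown interventions on $Y$ can determine both the effect of $Y$ on $X$ and the effect on $Y$ of its parents on the loop. For an unconfounded target we characterize when this happens (Section~\ref{sec:effects}). Section~\ref{sec:alg} gives an estimator of the parents, and Section~\ref{sec:ex} gives examples.

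\section{Background and Problem Formulation}

\subsection{Invariant Matching Property (IMP)~\cite{imp,dxs}}

Write $\E_e[\,\cdot\,|\,\cdot\,]$ for linear regression in environment $e$. A triple $(j,R,S)$ has the IMP if
\[
\E_e[Y|X_S]=\lambda\,\E_e[X_j|X_R]+\eta^\top X
\]
with $\lambda,\eta$ free of $e$. Suppose that only $Y$ is intervened, that it has a child, and that all its coefficients vary. By \cite[Theorem~1]{dxs}, an IMP with an identifiable $\lambda\ne0$ and $PA(Y)\subseteq S$ must have $PA(Y)\subseteq R$. The condition on $S$ is needed: if $X_1,X_2$ are independent parents and $X_3=Y+\text{noise}$, then $(3,\{1\},\{1\})$ has the IMP. Matching was observed in a linear cyclic example in~\cite{imp}, where cycles were left for future work.

\subsection{Feedback and Hidden Variables}

In an acyclic model without hidden variables, the likelihood ratio of two interventions on $Y$ depends only on $Y$ and its parents (see, e.g.,~\cite{varici}). Nonlinear feedback adds a Jacobian factor that destroys this property~\cite{spirtes}. The Markov property that survives is $\sigma$-separation~\cite{forre}, which has recently been applied to invariant prediction~\cite{blanket}. It never separates two nodes of a strongly connected component. Learning a graph from separations alone can require intervening on all but one node of such a component at once~\cite{mokh}.

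Linear cyclic models can be identified by intervening on many variables~\cite{hytt,backshift}, and there are methods for fitting nonlinear ones to interventional data~\cite{mooij,dccd,scout}. The nonparametric results in~\cite{matzkin,berry} use continuously varying instruments and equations that are invertible in the noise. Rank bounds for finite mixtures have been used to learn graphical models~\cite{anand}; the case $k=0$ of our Theorem~\ref{thm:parents} rests on the same idea. We know of no earlier identification theorem for the following setting.

\subsection{The Model}

In environments $e=1,\ldots,M$, we observe the solution of
\begin{equation}\label{eq:model}
X^e=G(Y^e,H,U),\qquad Y^e=f^e(X^e_P,H,\varepsilon),
\end{equation}
where $P=PA(Y)$. The hidden confounder $H\in\{1,\ldots,L\}$ has probabilities $\pi_h>0$. The noises $U,\varepsilon$ have arbitrary dimension, and $H,U,\varepsilon$ are independent. The map $G$ results from solving all other equations with $Y$ held fixed, so these may contain further cycles and hidden variables. We call $G$, with the law of $(H,U)$, the \emph{system}. The system, the mechanisms $f^e$ and the set $P$ are all unknown.

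Partition $P=C\cup W$, where $G_W$ does not depend on $y$. We call $C$ the \emph{feedback parents}; in a graph, these are the parents that also descend from $Y$. Let $O$ be the set of non-parents. Write $s=(y,x_P)$, give $y$ the index $0$, and let $\nabla$ be the gradient in $s$. Smooth means $C^\infty$, and $\varphi,\Phi$ are the standard normal density and distribution function.

\begin{assumption}\label{a:sys}
$G_P(y,h,u)$ is $C^1$ in $y$, with uniformly bounded derivative. $G(y,h,U)$ has a positive density $q_h(y,\cdot)$. Both $q_h$ and the \emph{gain}
\[
v_h(y,x)=\E\big[\partial_yG_P(y,h,U)\,\big|\,G(y,h,U)=x\big]
\]
are smooth. So are their analogues $\bar q_h(s)$ and $\bar v_h(s)$, defined with $G_P$ in place of $G$.
\end{assumption}

The \emph{kernel} of $f^e$ is $F^e_h(s)=\Pr\{f^e(x_P,h,\varepsilon)\le y\}$. We require a unique, stable equilibrium.

\begin{assumption}\label{a:mech}
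(a) $F^e_h$ is smooth and $\partial_yF^e_h>0$. (b) Almost surely there is a point $Y^e$ such that $y-f^e(G_P(y,H,U),H,\varepsilon)$ has the sign of $y-Y^e$ for all $y$. (c) Along the curves $s=(y,G_P(y,h,u))$, the derivative of $F^e_h(s)$ with respect to $y$ is bounded below by a positive continuous function of $s$.
\end{assumption}

Such mechanisms and their kernels are \emph{admissible}. An example is a smooth function $g(x_P,h)$ plus noise with a smooth positive density, provided that $\nabla_x g\cdot\partial_yG_P\le\rho<1$. Negative feedback may thus be arbitrarily strong. Let $\Mc(L,k)$ be the class of models satisfying both assumptions, with at most $L$ hidden states and $|C|\le k$.

\begin{remark}\label{r:quantile}
Suppose a kernel satisfies (a) and (c) and runs from $0$ to $1$ along almost every curve. Then it is admissible: take $\varepsilon$ uniform and let $f$ be the quantile function, so that $y-f$ has the sign of $F-\varepsilon$.
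\end{remark}

\subsection{Generic Interventions}

Interventions that change nothing identify nothing, so some must be excluded. Consider polynomials in finitely many values and derivatives of the tuple $F=(F^e_h)$, taken at finitely many points. A set of tuples is \emph{negligible} if it is covered by the zero sets of countably many nonzero such polynomials. For a fixed system and $P$, a statement holds for \emph{generic interventions} if it holds for all admissible $F$ outside a negligible set. The system itself is never assumed generic.

To justify the term, let $\delta(s)$ be positive and continuous. The \emph{box} of radius $\delta$ around $F^\circ$ consists of all $F^\circ+\psi$, where $\psi$ is smooth with bounded derivatives of all orders and $|\partial^\alpha\psi|\le\delta$ for $|\alpha|\le2$.

\begin{lemma}\label{l:generic}
A negligible set $Z$ is meagre in every box, and so contains no box. For every admissible $F$ there is an admissible $F^*$ such that $(1-t)F+tF^*$ is admissible and outside $Z$ for all but countably many $t\in[0,1]$.
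\end{lemma}

\begin{IEEEproof}
A box is a translate of a closed convex subset of the Fr\'echet space $C_b^\infty$. With bump functions we can give $\psi$ any sufficiently small values for finitely many derivatives at finitely many points. Each polynomial is therefore nonzero at some point of the box, and has finitely many zeros on any segment ending there. Its zero set is thus nowhere dense, and Baire's theorem gives the first claim.

By Remark~\ref{r:quantile}, the box of radius $c\varphi(y)$ around $F^\circ=\Phi(y)$ is admissible for small $c>0$. Choose $F^*\notin Z$ in it. Selecting between two mechanisms by an independent coin realizes $(1-t)F+tF^*$. Each polynomial vanishes for finitely many $t$.
\end{IEEEproof}

\section{Identifiability of the Parents}\label{sec:parents}

Superfluous parents can always be added to a model. As in ICP, the aim is therefore the smallest compatible set.

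\begin{definition}
The parents are \emph{identified in} $\Mc(L,k)$ if $P$ is the intersection of the parent sets of all models in $\Mc(L,k)$ that generate the same $M$ distributions.
\end{definition}

Define the \emph{currents} $J_h=\pi_hq_h\,(1,v_h)$ and $\bar J_h=\pi_h\bar q_h\,(1,\bar v_h)$. They do not depend on $e$, and their components outside $D=\{0\}\cup C$ vanish. The next lemma is a formula of Kac--Rice type. For invertible noise it is the usual Jacobian formula~\cite{spirtes,mooij}.

\begin{lemma}\label{l:density}
The densities of $(Y^e,X^e)$ and $(Y^e,X^e_P)$ are
\begin{equation}\label{eq:density}
p^e=\sum_h\nabla F^e_h\cdot J_h,\qquad \bar p^e=\sum_h\nabla F^e_h\cdot\bar J_h .
\end{equation}
Moreover, $\dv\bar J_h=0$.
\end{lemma}

\begin{IEEEproof}
By Assumption~\ref{a:mech}(b) and the independence of $\varepsilon$,
\[
\Pr\{Y^e\le y\,|\,H=h,U=u\}=F^e_h(y,G_P(y,h,u)).
\]
So for continuous $g$ with compact support, $\E\,g(Y^e,X^e)$ equals
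\[
\sum_h\pi_h\int\E\big[g(y,G)\,\nabla F^e_h(y,G_P)\cdot(1,\partial_yG_P)\big]dy,
\]
where $G=G(y,h,U)$. Conditioning on $G$ gives $p^e$. The same argument with $G_P$ gives $\bar p^e$. Finally, $\int\frac{d}{dy}g(y,G_P)\,dy=0$ for any smooth test function $g(s)$. Taking expectations gives $\int\nabla g\cdot\bar J_h=0$.
\end{IEEEproof}

Write $p=(p^e)_e$ and $F_h=(F^e_h)_e$ for vectors in $\Real^M$. Let $\Gamma(s)$ have the columns $\partial_iF_h(s)$, for $i\in D$ and $h\le L$, and stack the corresponding $J_{h,i}$ into a vector $J$. Then
\begin{equation}\label{eq:factor}
p(s,x_O)=\Gamma(s)\,J(s,x_O).
\end{equation}
This is a nonparametric counterpart of matching. All changes between environments sit in a matrix that has few columns and does not involve the non-parents.

\begin{definition}
Feature $j$ is \emph{active} if $p^1,\ldots,p^M$ are linearly independent on some line parallel to the $x_j$-axis.
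\end{definition}

\begin{theorem}\label{thm:parents}
Let $M\ge L(k+1)+1$, and consider models in $\Mc(L,k)$.
\begin{enumerate}
\item[(i)] In every such model, every active feature is a parent.
\item[(ii)] For every system and generic interventions, every parent is active, and the parents are identified. This remains true if $F^1$ is fixed arbitrarily.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
If $j\notin P$, then $s$ is constant on each line parallel to the $x_j$-axis. By~\eqref{eq:factor}, $p$ stays in a subspace of dimension at most $L(k+1)<M$ on that line. This proves (i).

If $j\in P$, take distinct points $z^1,\ldots,z^M$ on one such line. Their projections $s^i$ are distinct. By~\eqref{eq:density}, $p^e(z^i)$ is a linear form in $(\nabla F^e_h(s^i))_h$, and it is nonzero because $J_{h,0}>0$. Different pairs $(e,i)$ involve disjoint variables. Hence $\det[p^e(z^i)]$ is a nonzero polynomial, even if its first row, which is positive, is fixed. So generically all parents are active. Activity depends only on the densities, so by (i) the parent set of every compatible model contains $P$.
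\end{IEEEproof}

\begin{remark}
Environment $e$ may also reweight the law of $(H,U)$ by a positive continuous function of $(H,X_W)$. This multiplies the entries of $\Gamma$ by functions of $s$ and leaves the proof intact. In particular, the confounder may be intervened as well.
\end{remark}

With fewer environments, the rank bound above says nothing. The next theorem shows that no other property of the distributions can replace it: the influence of a parent can then be imitated exactly by a non-parent. The proof builds a flow with prescribed densities, in the manner of~\cite{moser}.

\begin{theorem}\label{thm:converse}
Let $L\ge1$, $k\ge0$ and $M\le L(k+1)$. There are a system and a box of admissible interventions, giving models in $\Mc(L,k)$, for none of which the parents are identified.
\end{theorem}

By Lemma~\ref{l:generic}, the threshold in Theorem~\ref{thm:parents} is therefore exact. Without a bound on $L$, no finite number of environments suffices.

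\begin{IEEEproof}
Environments can be discarded, so let $M=L(k+1)$.

\emph{The system.} Take $d=k+1$, $P=\{1,\ldots,k+1\}$ and $C=\{1,\ldots,k\}$. With $H$ uniform and $U$ standard normal, let
\[
X_i=Y+H+U_i\quad(i\le k),\qquad X_{k+1}=U_{k+1}.
\]
Write $z=(y,x_C)$ and $t=x_{k+1}$. Then $J=\varphi(t)w^\circ(z)$, where
\[
w^\circ_h=L^{-1}\prod_{i\le k}\varphi(x_i-y-h)\,(1,\ldots,1),\qquad\dv_z w_h^\circ=0.
\]
Index the environments by $e=(l,i)$, with $1\le l\le L$ and $0\le i\le k$. Let $\beta_0=0$, and let $\beta_i$ be half the $i$th unit vector. Put $r_i=y-\beta_i^\top x_C$ and $F^{\circ,e}_h=\Phi(r_i-l-h)$.

The square matrix $\Gamma^\circ(z)$ of these kernels is invertible. Indeed, $\Gamma^\circ w=0$ says that
\[
\sum_h\varphi(r_i-l-h)\,(1,-\beta_i)\cdot w_h=0\quad\text{for all }l,i.
\]
Up to row and column scalings, $[\varphi(r_i-l-h)]_{l,h}$ is the Vandermonde matrix $[\exp(-lh)]$. So $(1,-\beta_i)\cdot w_h=0$ for all $i,h$, and $w=0$.

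\emph{The box.} Take a box around $F^\circ$ whose radius $\delta(z)$ vanishes as $|z|\to\infty$. For $F$ in it, let $F'(z)=\int F(z,t)\varphi(t)\,dt$, with matrix $\Gamma'(z)$, and set
\begin{equation}\label{eq:w}
w(z,t)=\Gamma'(z)^{-1}\,\Gamma(z,t)\,w^\circ(z).
\end{equation}
Then $\int w\varphi\,dt=w^\circ$. On a compact set of $z$, as $\delta\to0$, we have $F,F'\to F^\circ$ and $w\to w^\circ$, together with first derivatives in $z$, uniformly in $t$ and $F$. By a partition of unity we can thus choose $\delta$ so that, throughout the box, $F$ and $F'$ are admissible, $\Gamma'$ is invertible, and
\begin{gather*}
\|w_h-w_h^\circ\|_\infty\le\tfrac12w^\circ_{h,0},\qquad
|\dv_zw_h|\le\tfrac12w^\circ_{h,0},\\
\nabla_z F'^e_h\cdot w_h\ge\tfrac12\nabla_z F^{\circ,e}_h\cdot w^\circ_h .
\end{gather*}

\emph{A model without the parent $X_{k+1}$.} The smooth field
\[
K_h=\Big(\varphi(t)w_h,\ -\int_{-\infty}^t\varphi(\tau)\dv_zw_h(z,\tau)\,d\tau\Big)
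\]
is divergence-free in $(z,t)$. The integral vanishes at $t=\infty$, and $\min(\Phi,1-\Phi)\le2\varphi$. The last component is therefore at most $\varphi(t)w^\circ_{h,0}$ in absolute value, and $K_h/K_{h,0}$ is bounded.

Let $(y,G'(y,h,U'))$ be the integral curve of $K_h/K_{h,0}$, started at $y=0$ from the probability density $LK_{h,0}(0,\cdot)$. By Liouville's theorem, $G'(y,h,U')$ has density $LK_{h,0}(y,\cdot)$. With parent set $C$, this system satisfies Assumption~\ref{a:sys}, and its currents are $J'_h=\varphi w_h$ and $\bar J'_h=w_h^\circ$.

The displayed bounds give Assumption~\ref{a:mech}(c) for $F'$ along the new curves. The mean total increase of $F'^e_h$ along them is
\[
L\iint\nabla_z F'^e_h\cdot w_h\,\varphi\,dt\,dz=L\int\nabla_z F'^e_h\cdot w^\circ_h\,dz=1,
\]
because $F'$ is admissible in the original system. So $F'^e_h$ runs from $0$ to $1$ almost surely, and Remark~\ref{r:quantile} applies. We obtain a model in $\Mc(L,k)$ with parent set $C\subsetneq P$. By~\eqref{eq:w}, its densities are $\varphi\,\Gamma'w=\varphi\,\Gamma w^\circ=p$.
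\end{IEEEproof}

\section{Identifiability of the Effects}\label{sec:effects}

We now ask for two quantities. The \emph{outgoing effect} is the density $\sum_hJ_{h,0}(y,\cdot)$ of $X$ under $do(Y=y)$. The \emph{incoming effect} in environment $e$ is the law of $(X_W,f^e(x_C,X_W,H,\varepsilon))$, for each $x_C$. When $C$ consists of the parents that descend from $Y$, this is the law of $(X_W,Y)$ under $do(X_C=x_C)$. It gives the set $B\times(-\infty,y]$ the probability
\begin{equation}\label{eq:in}
\int_{\tilde x_W\in B}\sum_hJ_{h,0}(0,\tilde x)\,F^e_h(y,x_C,\tilde x_W)\,d\tilde x .
\end{equation}
For $L=1$ it is equivalent to the whole kernel $F^e$.

Since Theorem~\ref{thm:parents} supplies $P$, we call the effects \emph{identified} in a class if they agree for all its models that have parent set $P$ and generate the same densities.

\subsection{A Confounded Target}

If $J(s,x_O)$ varies enough with $x_O$, then~\eqref{eq:factor} reveals the column space of $\Gamma(s)$. This is the sum of the tangent spaces of the $L$ surfaces $(y,x_C)\mapsto F_h\in\Real^M$. We show that it determines the surfaces up to a mixing that leaves both effects unchanged. For one surface, this is an instance of the classical problem of recovering a submanifold from its Gauss map~\cite{gauss}.

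\begin{theorem}\label{thm:effects}
Consider a system with $L$ states and $|C|=k\ge1$. Suppose that, for every $s$, the $L(k+1)$ entries of $J(s,\cdot)$ are linearly independent functions of $x_O$. If $M\ge L(k+5)$, then for generic interventions both effects are identified in $\Mc(L,k)$.
\end{theorem}

\begin{IEEEproof}
\emph{A generic condition.} Let $n=k+1\ge2$. For $D'=\{0\}\cup C'$, with $C'\subseteq P$ of size $k$, consider the equations
\begin{multline}\label{eq:rigid}
\sum_h\sum_{j\in D}\big(A^h_{ji}\,\partial_l\partial_jF_h-A^h_{jl}\,\partial_i\partial_jF_h\big)+\Gamma c_{il}=0\\
(i<l\text{ in }D'),
\end{multline}
in unknowns $A^h\in\Real^{D\times D'}$ and $c_{il}\in\Real^{Ln}$. If $D'=D$, they are solved by $c=0$ and any scalar matrices $A^h$. Call $s$ \emph{rigid} if there are no other solutions for $D'=D$, and only the zero solution for each $D'\ne D$. At a rigid point $\Gamma$ is injective.

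For each $D'$ this is a maximal-rank condition, so it is the nonvanishing of a polynomial in the derivatives of $F$ at $s$. We check that the polynomial is nonzero. Let the columns of $\Gamma$ be the first $Ln$ unit vectors. As $M\ge Ln+4L$, we can reserve four further environments for each $h$. In these we choose the Hessian of $F^e_h$ freely, and we set all other Hessians to zero. Let $B_1,\ldots,B_4$ be the $D\times D'$ blocks of the four Hessians. Then~\eqref{eq:rigid} says that $c=0$ and that each $(A^h)^\top B_r$ is symmetric.

List the common elements of $D$ and $D'$ in the same positions. Any symmetric matrix can then serve as $B_r$, and if $D'\ne D$, so can some nonsymmetric matrix. The identity, $\operatorname{diag}(1,\ldots,n)$ and the all-ones matrix force $A^h$ to be symmetric, diagonal and scalar, in turn. If $D'\ne D$, a nonsymmetric $B_4$ then forces $A^h=0$.

So generically all rational points are rigid, and the rigid points form a dense open set $\Omega$.

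\emph{Local comparison.} Use primes for another model with the same $P$ and $p$. For $s\in\Omega$, the vectors $p(s,x_O)$ span the column space of $\Gamma$, which has dimension $Ln$. They also lie in that of $\Gamma'$, which has at most $Ln$ columns. The two spaces therefore coincide, $\Gamma'$ is injective, and the other model has $L$ states and $k$ feedback parents. For each of its states $g$,
\[
\partial_iF'_g=\sum_h\sum_{j\in D}A^h_{ji}\,\partial_jF_h\qquad(i\in D'),
\]
with coefficients that are smooth on $\Omega$. Equality of mixed partial derivatives gives~\eqref{eq:rigid}, with $c_{il}=(\partial_lA^h_{ji}-\partial_iA^h_{jl})_{h,j}$.

The coefficients cannot all vanish, so $D'=D$ and $A^h=a_{hg}I$. Since $n\ge2$, the equations $c=0$ give $\partial_la_{hg}=0$ for all $l\in D$. Thus $\Gamma'=\Gamma(a\otimes I)$ with $a$ invertible. Put $b=a^{-1}$. As $\Gamma J=\Gamma'J'$, we have on $\Omega$
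\begin{equation}\label{eq:mix}
J'_g=\sum_hb_{gh}J_h,\qquad \partial_yF_h=\sum_gb_{gh}\,\partial_yF'_g .
\end{equation}

\emph{Global comparison.} Near any $s$, there are $L$ values of $x_O$ at which the matrix of the $J_{h,0}$ is invertible. The first identity therefore extends $b$ smoothly to all $s$. By density, \eqref{eq:mix} holds everywhere and $b$ depends only on $x_W$.

Integrating in $y$ from $-\infty$ gives $F_h=\sum_gb_{gh}F'_g$. Letting $y\to\infty$ gives $\sum_gb_{gh}=1$. Hence $\sum_gJ'_g=\sum_hJ_h$, and the outgoing effects agree. Also $\sum_gJ'_{g,0}F'_g=\sum_hJ_{h,0}F_h$ whenever currents and kernels are evaluated at points with the same $x_W$. By~\eqref{eq:in}, the incoming effects agree.
\end{IEEEproof}

\subsection{An Exact Criterion without Confounding}

Theorem~\ref{thm:effects} draws its information from the non-parents. For $L=1$ we can say exactly how much they must provide. Drop the index $h$, and call the gain \emph{modulated at} $s$ if $x_O\mapsto v(s,x_O)$ is not constant.

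\begin{theorem}\label{thm:iff}
Let $L=1$, $|C|=k\ge1$ and $m=|P|+1$.
\begin{enumerate}
\item[(i)] If the gain is modulated on a dense set and $M\ge\binom{2m}{m}-1$, then for generic interventions both effects are identified in $\Mc(1,d)$.
\item[(ii)] If it is not modulated on a dense set, then for every $M$ and generic interventions the outgoing effect is not identified, even in $\Mc(1,k)$.
\end{enumerate}
\end{theorem}

We do not claim that the counts in Theorems~\ref{thm:effects} and~\ref{thm:iff}(i) are optimal.

Part (i) uses a common left multiple of two differential operators, in the sense of Ore~\cite{ore}. We view vector fields as first-order operators. For an operator $A$ of order at most $r$, let $\hat A$ be its symbol of degree $r$. At each point, this is the homogeneous polynomial obtained from the terms of order $r$ by replacing each $\partial_i$ with an indeterminate. Symbols multiply under composition.

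\begin{lemma}\label{l:ore}
Let $\eta_1,\eta_2$ be smooth vector fields on $\Real^m$, with $\eta_1$ nowhere zero. Near each point of a dense open set, there are $r<m$ and operators $A_1,A_2$ of order at most $r$ with $A_1\eta_1+A_2\eta_2=0$ and $\hat A_2$ nowhere zero.
\end{lemma}

\begin{IEEEproof}
Put $T_0=\eta_1$, $T_1=\eta_2$ and $T_{i+1}=[\eta_1,T_i]$ for $i\ge1$. These are vector fields. By induction, $T_i=\eta_1^{i-1}\eta_2+B_i\eta_1$ for $i\ge1$, with $B_i$ of order at most $i-1$. On a dense open set, the ranks of $(T_0,\ldots,T_i)$, $i\le m$, are locally constant. Taking the first index at which the rank fails to grow gives $T_{r+1}=\sum_{i\le r}c_iT_i$ locally, with $0\le r<m$ and smooth $c_i$. Substituting the expressions for the $T_i$ gives the relation, with $\hat A_2=\hat\eta_1^{\,r}$.
\end{IEEEproof}

Both parts use \emph{flow coordinates}. The field $(1,\bar v)$ is smooth and bounded. Label its integral curves by their value $\omega\in\Real^P$ at $y=0$; note that $\omega_W=x_W$. Put $\mu=\bar q(0,\cdot)$. Since $\dv\bar J=0$, the densities in the coordinates $(y,\omega)$ are
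\begin{equation}\label{eq:flow}
\bar q=\mu(\omega),\qquad\bar p^e=\mu(\omega)\,\partial_yF^e(y,\omega).
\end{equation}
As $\bar p^e$ has total mass one, $F^e$ runs from $0$ to $1$ along almost every flow line.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}(i)]
There are $\binom{2m}m-1$ vectors $\partial^\alpha F\in\Real^M$ with $1\le|\alpha|\le m$. Generically they are independent at all rational points. So there is a dense open set $\Omega$ on which they are independent and the gain is modulated. On open subsets of $\Omega$,
\begin{itemize}
\item[$(*)$] an operator of order at most $m$ that annihilates the constants and every $F^e$ is zero.
\end{itemize}
For $x\in\Real^O$, let $\xi_x=J(\cdot,x)\cdot\nabla$. Define $\xi'_x$ likewise for another model with the same $P$ and $p$. Then $\xi'_xF'=\xi_xF$.

\emph{The fields are proportional.} Fix a point of $\Omega$ and any $x^1$, and choose $x^2$ with a different gain there. The corresponding fields $\xi_1,\xi_2$ are linearly independent nearby. Apply Lemma~\ref{l:ore} to $\xi'_1,\xi'_2$. Then
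\[
(A_1\xi_1+A_2\xi_2)F=(A_1\xi'_1+A_2\xi'_2)F'=0,
\]
so $A_1\xi_1+A_2\xi_2=0$ by $(*)$. The nonzero pair $(\hat A_1,\hat A_2)$ thus annihilates both $(\hat\xi_1,\hat\xi_2)$ and $(\hat\xi'_1,\hat\xi'_2)$. Hence $\hat\xi_1\hat\xi'_2=\hat\xi_2\hat\xi'_1$, first on a dense subset of the neighborhood and then on all of it.

By unique factorization, $(\xi_1,\xi_2)=b\,(\xi_1',\xi_2')$ for a single function $b$. The $y$-components show that $b=q/q'$ at both $x^1$ and $x^2$. Two values of $x$ with equal gain can both be compared with a third, so $q/q'$ does not depend on $x$. By continuity, $q=b(s)q'$ everywhere, with $b$ smooth, and
\begin{equation}\label{eq:b}
\xi_xF'=b\,\xi_xF\quad\text{for all }x.
\end{equation}

\emph{The factor is constant along the fields.} Now apply Lemma~\ref{l:ore} to $\xi_1,\xi_2$. Let the new relation act on $F'$. By~\eqref{eq:b} and $(*)$, we get $A_1b\xi_1+A_2b\xi_2=0$. Subtract this from the relation composed on the right with multiplication by $b$. This leaves $A_1b_1+A_2b_2=0$, where $b_i$ is multiplication by the function $\xi_i(b)$. So $(\hat A_1,\hat A_2)$ annihilates both $(b_1,b_2)$ and $(\hat\xi_1,\hat\xi_2)$. Thus $b_2\hat\xi_1=b_1\hat\xi_2$, which forces $b_1=b_2=0$. By continuity, $\xi_x(b)=0$ everywhere, for all $x$.

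\emph{The factor is one.} Integrate this identity and~\eqref{eq:b} over $x$. It follows that $b$ is constant on each flow line, and that the increments of $F'^e$ along the line are $b$ times those of $F^e$. So $F'^e$ rises by $b$ along almost every line, whence $b\le1$. Since $q(y,\cdot)$ and $q'(y,\cdot)$ both integrate to one, $b=1$ and $q'=q$. Then $F'^e$ also runs from $0$ to $1$ along almost every line, and $F'=F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}(ii)]
There is a nonempty open set $\Omega$ of values of $s$ on which $v=\bar v$. There $p^e=\bar p^e\,r(x_O|s)$, with $r=q/\bar q$. We bend the curves of the system inside $\Omega$.

\emph{The deformation.} Work in flow coordinates, and suppose $1\in C$. Fix a segment $I\times\{\omega^0\}\subset\Omega$, with $I$ an open interval. As in Theorem~\ref{thm:parents}(ii), the $\bar p^e$ are generically independent on it. Choose linearly independent $g_0,\ldots,g_M\in C_c^\infty(I)$ such that the matrix $[\int\bar p^e(y,\omega^0)g_i(y)\,dy]_{e,i\ge1}$ is invertible. For $\theta=\sum_{i=0}^M\tau_ig_i(y)$, put
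\[
\Theta^e(y,\omega)=\int_{\omega_1}^{\omega_1+\theta}\bar p^e(y,t,\omega_{-1})\,dt .
\]
By the implicit function theorem, the $M$ equations $\int\Theta^e\,dy=0$ determine $\tau_1,\ldots,\tau_M$ as smooth functions of $(\tau_0,\omega)$ near $(0,\omega^0)$. These functions vanish when $\tau_0=0$.

Let $\tau_0$ be a small multiple of a bump function of $\omega$ near $\omega^0$. Then $\theta(y,\omega)$ is not identically zero, has compact support in $\Omega$, and is as small in $C^2$ as we wish. So $\Psi(y,\omega)=(y,\omega_1+\theta,\omega_{-1})$ is a diffeomorphism that preserves $\Omega$, $y$ and $x_W$. Define $F'$ by
\[
F'^e\circ\Psi=F^e+\mu^{-1}\,\partial_{\omega_1}\int_{-\infty}^y\Theta^e(y',\omega)\,dy' .
\]
The correction is $C^1$-small. It has compact support in $\Omega$ because $\int\Theta^e\,dy=0$.

\emph{The new model.} Viewing $\Psi$ as a map of $s$, set $(y,G'_P)=\Psi(y,G_P)$. When this point lies in $\Omega$, draw $G'_O$ from $r(\cdot|y,G'_P)$ with fresh noise. Otherwise keep $G'_O=G_O$. The density and gain are unchanged off the support of $\theta$, and equal $\bar q'r$ and $\bar v'$ on $\Omega$. So Assumption~\ref{a:sys} holds. For small $\theta$, the kernels $F'$ are admissible by Assumption~\ref{a:mech} and Remark~\ref{r:quantile}.

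In the new model, $\Psi^{-1}(Y^e,X^e_P)$ lies on the old curves, with conditional distribution function $F'^e\circ\Psi$. As in~\eqref{eq:flow}, its density is
\[
\bar p^e+\partial_{\omega_1}\Theta^e=(\bar p^e\circ\Psi)\,(1+\partial_{\omega_1}\theta).
\]
So $(Y^e,X^e_P)$ still has density $\bar p^e$. The conditional law of $X_O$ is unchanged, and hence so is $p^e$.

If the outgoing effects agreed, every map $\omega_1\mapsto\omega_1+\theta$ would preserve the positive density $\mu(\cdot,\omega_{-1})$. An increasing map with this property that fixes all large $|\omega_1|$ is the identity. This contradicts $\theta\not\equiv0$.
\end{IEEEproof}

\section{Algorithm}\label{sec:alg}

Theorem~\ref{thm:parents} treats the features one at a time, so no search over subsets is needed. We keep the two steps of the procedure in~\cite{dxs}, with votes now cast by lines. Let $\hat p^e$ be density estimates.
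\begin{enumerate}
\item\textbf{Voting}: for each $j$, compute
\[
\hat V_j=\int\Big[\min_{\|c\|_\infty=1}\int\Big|\sum_ec_e\hat p^e\Big|\,dx_j\Big]dy\,dx_{-j}.
\]
\item\textbf{Cutoff}: return $\hat P=\{j:\hat V_j>\gamma\}$.
\end{enumerate}
Neither step uses $L$ or $k$. Let $V_j$ be the same score for the true densities, and put $\Delta=\sum_e\|\hat p^e-p^e\|_1$.

\begin{proposition}
Under the conditions of Theorem~\ref{thm:parents}, if $\Delta\le\gamma$ then $\hat P\subseteq P$. If also $2\gamma<\min_{j\in P}V_j$, then $\hat P=P$. This minimum is positive for generic interventions.
\end{proposition}

\begin{IEEEproof}
The triangle inequality gives $|\hat V_j-V_j|\le\Delta$. An inactive feature has $V_j=0$. For an active feature, independence is witnessed by a determinant at $M$ points, so it holds on an open set of lines. On almost all of them the inner integral is a norm in $c$, so $V_j>0$. Now apply Theorem~\ref{thm:parents}.
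\end{IEEEproof}

Kernel density estimates with suitable bandwidths give $\Delta\to0$ almost surely~\cite{devroye}. For generic interventions, the procedure is thus consistent for every sufficiently small fixed $\gamma>0$. It inherits the cost of density estimation in dimension $d+1$, and we have not evaluated it on data.

\section{Examples}\label{sec:ex}

\subsection{A Loop of Three Variables}

Consider the loop $Y\to X_2\to X_1\to Y$, which has the shape of the MEK--ERK--Raf loop. With standard normal noise, let
\[
X_2=g_2(Y)+U_2,\quad X_1=g_1(X_2)+U_1,
\]
and $Y=a_e(X_1)+\varepsilon$. Assume that the functions have bounded derivatives of all positive orders, that $g_2'$ never vanishes, and that $a_e'g_1'g_2'\le\rho<1$. Then
\[
p^e=q\;\varphi(y-a_e(x_1))\,\big[1-a_e'(x_1)g_1'(x_2)g_2'(y)\big].
\]
If $g_1$ is not affine, the likelihood ratios generically depend on the non-parent $X_2$, so a test of conditional invariance would retain it. Three generic environments identify $P=\{1\}$ by Theorem~\ref{thm:parents}. Six identify both effects by Theorem~\ref{thm:effects}, among all models of $\Mc(1,1)$ with this parent. If $g_1$ is affine, the parent is still identified. By Theorem~\ref{thm:iff}(ii), however, no finite number of generic environments then identifies the outgoing effect nonparametrically.

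\subsection{A Confounded System}

One non-parent can meet the condition of Theorem~\ref{thm:effects} for all $L$ and $k$. Let $P=\{1,\ldots,k\}$ and, with standard normal noise,
\[
X_{k+1}=H+U_{k+1},\qquad X_j=Y\sin(jX_{k+1})+U_j\quad(j\le k).
\]
Up to constants and a common positive factor, the entries of $J(s,t)$ are $\exp(ht)$ and $\exp(ht)\sin(jt)$. These are linearly independent.

\subsection{Linear Gaussian Interventions}

For interventions of the kind used in~\cite{dxs}, genericity can be replaced by an explicit condition. Let $L=1$ and $Y=(\beta^e)^\top X_P+\nu^e+\varepsilon$, with $\varepsilon$ standard normal. Allow any system satisfying Assumption~\ref{a:sys} with $|(\beta^e)^\top\partial_yG_P|\le\rho<1$. Then
\[
p^e/q=\varphi\big(y-(\beta^e)^\top x_P-\nu^e\big)\,\big[1-(\beta^e)^\top v\big],
\]
and the bracket lies in $[1-\rho,1+\rho]$.

Suppose that $\beta^1_j,\ldots,\beta^M_j$ are distinct, and fix $x_{-j}$. For all but finitely many $y$, any two of the Gaussian exponents differ by a nonconstant polynomial in $x_j$. Each ratio of two densities then tends to $0$ or $\infty$ as $x_j\to\infty$, so $j$ is active. Hence $k+2$ environments identify the parents whenever each coefficient takes distinct values in them. For $k=0$ this is the condition of~\cite{dxs} that every coefficient changes. The rest of the system may now be nonlinear, and $Y$ need not have a child.

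\end{document}
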